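\documentclass[conference,a4paper]{IEEEtran}

\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{cite}
\usepackage{amssymb}
\usepackage[cmex10]{amsmath}
\usepackage{algorithm}
\usepackage{algorithmic}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}

\newcommand{\E}{\mathbb{E}}
\newcommand{\Z}{\mathbb{Z}}

\begin{document}

\title{A Fourth-Moment Proof of the Asymptotics of Difference Systems of Sets of Constant Relative Index}
\author{Claude}
\date{Autonomous unpublished manuscript}


\maketitle

\begin{abstract}
We give a short proof of the theorem of Tsunoda and Fujiwara that Levenshtein's bound on the redundancy of a difference system of sets is asymptotically tight for every fixed alphabet size $q\geq 2$ and every fixed relative index in $(0,1-1/q)$.
The original proof applies McDiarmid's inequality to the Knuth shuffle.
Ours averages one sum of fourth powers, and needs neither a random permutation nor a concentration inequality.
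It shows that for all integers $q,n\geq 2$ and $0\leq r\leq n$, there is a $q$-ary system over $\Z_n$ of redundancy exactly $r$ and index at least $(1-1/q)r^2/n-9n^{3/4}$.
A linear-time randomized construction follows from the same calculation.
\end{abstract}

\section{Introduction}\label{sec:intro}

A receiver has to find out where a block of data begins before it can decode the block.
One way to make this possible on a noisy channel is to reserve some positions of every block for fixed symbols, called markers.
If the pattern of markers disagrees in many places with each of its own shifts, a few corrupted symbols cannot make a misaligned window look aligned.

Levenshtein \cite{Lev71} formalized such patterns as \textit{difference systems of sets}, or DSSes.
A $q$-ary DSS$(n,r,\rho)$ places $r$ markers from an alphabet of size $q$ in a block of length $n$ so that every nontrivial cyclic shift produces at least $\rho$ disagreements between markers.
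The other $n-r$ positions are free to carry any error-correcting code.
Thus, the goal is a large \textit{index} $\rho$ at a small \textit{redundancy} $r$, and we write $r_q(n,\rho)$ for the least redundancy possible.
Counting pairs of markers limits what can be achieved.

\begin{theorem}[Levenshtein \cite{Lev71}]\label{thm:lev}
If $q,n\geq 2$, every $q$-ary DSS$(n,r,\rho)$ satisfies
\begin{align*}
\rho(n-1)\leq\left(1-\frac1q\right)r^2.
\end{align*}
\end{theorem}

Algebraic and combinatorial constructions meet or approach this bound for various special parameters; see \cite{Lev04,CLY10,FT13} and the references there.
The case where the \textit{relative index} $\rho/n$ tends to a constant in $(0,1-1/q)$ was resolved by Tsunoda and Fujiwara.

\begin{theorem}[Tsunoda and Fujiwara \cite{TF23}]\label{thm:main}
Fix an integer $q\geq 2$.
For each fixed $p\in(0,1)$ and all sufficiently large $n$, there is a $q$-ary DSS$(n,\lfloor np\rfloor,\rho)$ with
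\begin{align*}
\rho=n\left(1-\frac1q\right)p^2-o(n).
\end{align*}
Moreover, for each fixed $\delta\in(0,1-1/q)$,
\begin{align*}
\lim_{n\to\infty}\frac{r_q(n,\lceil n\delta\rceil)}{n}=\sqrt{\frac{q\delta}{q-1}}.
\end{align*}
\end{theorem}

Their proof, which is the only one we know of, starts from a pattern with the required number of markers and permutes it at random.
The permutation is decomposed into independent transpositions by the Knuth shuffle, a lemma bounds the effect of altering one transposition, and McDiarmid's inequality \cite{McD89} then gives an exponential tail bound for each shift.

The purpose of this paper is to prove Theorem \ref{thm:main} without these three steps.
We obtain it from the following bound, which holds at every length and has an error term independent of $q$ and $r$.

\begin{theorem}\label{thm:finite}
For all integers $q,n\geq 2$ and $0\leq r\leq n$, there is a $q$-ary DSS$(n,r,\rho)$ with
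\begin{align*}
\rho\geq\left(1-\frac1q\right)\frac{r^2}{n}-9n^{3/4}.
\end{align*}
\end{theorem}

The idea is that the number of markers need not be right from the outset, so the symbols can be drawn independently.
There are then $n$ deviations from the mean to control: one for each nonzero shift and one for the number of markers.
Their fourth powers sum to $O(n^3)$ on average, so in some outcome all of them are $O(n^{3/4})$.
Adding or erasing that many markers makes the redundancy exact.
No result from the literature is used in the proof.

The ingredients do have precedents.
The use of a random pattern for this problem, and the observation that one symbol affects at most two comparisons per shift, come from \cite{TF23}.
For the related problem of covering a finite abelian group by the differences within a single set, Kravitz \cite[Theorem~6.1]{Kra21} samples elements independently, splits each count into sums of independent variables, and applies Chernoff bounds; see \cite{LLL} for recent progress on that problem.
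Autocorrelations of random binary sequences were studied by Moon and Moser \cite{MM68}, and their moments by Mercer \cite{Mer06}.
Expanding a fourth power is the classical device from Cantelli's proof of the strong law of large numbers (see \cite[Section~6]{Bil95}), and higher even moments are a standard tool under limited or local dependence \cite{BR94,GY08}.
Our contribution is to show that this elementary device is all that Theorem \ref{thm:main} requires.

Section \ref{sec:pre} gives the definitions and the moment estimate.
Section \ref{sec:proof} proves Theorems \ref{thm:finite} and \ref{thm:main} and then describes the resulting algorithm.
Section \ref{sec:conclusion} contains closing remarks.

\section{Preliminaries}\label{sec:pre}

Section \ref{subsec:dss} expresses DSSes in terms of sequences, and Section \ref{subsec:moment} proves the one estimate we need.
Throughout, $q,n\geq 2$ are integers and $I_x=\{0,1,\dots,x-1\}$.

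\subsection{Difference Systems of Sets}\label{subsec:dss}

Let $Q_0,\dots,Q_{q-1}$ be disjoint subsets of $\Z_n$ with $r$ elements in total, and let $\rho\geq 0$ be an integer.
These sets form a $q$-ary DSS$(n,r,\rho)$ if, for every nonzero $t\in\Z_n$, there are at least $\rho$ ordered pairs $(x,y)$ such that $x-y=t$ and $x$ and $y$ lie in two different sets of the family.
Note that a DSS of index $\rho$ is also a DSS of every smaller index.

Such a family is equivalent to its \textit{template} $(w_i)_{i\in\Z_n}$, where $w_i=a$ if $i\in Q_a$, and $w_i=*$ if $i$ lies in none of the sets.
The entries other than $*$ are the \textit{markers}.
As in \cite{TF23}, let $h(a,b)=1$ if $a$ and $b$ are distinct elements of $I_q$, let $h(a,b)=0$ otherwise, and put
\begin{align*}
Y_t=\sum_{i\in\Z_n}h(w_i,w_{i+t}).
\end{align*}
A template describes a DSS$(n,r,\rho)$ exactly when it has $r$ markers and $Y_t\geq\rho$ for all $t\neq 0$.
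In that case, the Cauchy--Schwarz inequality gives
\begin{align*}
\rho(n-1)\leq\sum_{t\neq0}Y_t=r^2-\sum_{a\in I_q}\lvert Q_a\rvert^2\leq r^2-\frac{r^2}{q},
\end{align*}
which proves Theorem \ref{thm:lev}.

\subsection{Fourth Moments}\label{subsec:moment}

The following estimate holds for every shift $t$, including $t=0$, regardless of its order in $\Z_n$.

\begin{proposition}\label{prop:moment}
Let $w_i$, $i\in\Z_n$, be independent random variables and fix $t\in\Z_n$.
Suppose that each $Z_i$ is a function of $w_i$ and $w_{i+t}$ with $\E(Z_i)=0$ and $\lvert Z_i\rvert\leq 1$.
Then $D=\sum_{i\in\Z_n}Z_i$ satisfies $\E(D^4)\leq 81n^2$.
\end{proposition}
\begin{IEEEproof}
Expand $\E(D^4)$ as the sum of the terms $\E(Z_{i_1}Z_{i_2}Z_{i_3}Z_{i_4})$, each of which is at most $1$.
Call two indices \textit{close} if they differ by $0$ or $\pm t$.
If one of the four indices is close to none of the other three, its factor is independent of their product, and the term is zero.
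To count the remaining terms, choose $i_1$ ($n$ ways), then which other index is close to it and the value of that index (at most $3\cdot3$ ways).
Choose the first of the two indices left freely ($n$ ways).
The last must be close to one of the three already chosen (at most $3\cdot3$ ways).
Hence at most $81n^2$ terms are nonzero.
\end{IEEEproof}

\section{The Proofs of Theorems \ref{thm:main} and \ref{thm:finite}}\label{sec:proof}

We prove the finite bound first and then substitute the two relevant values of $r$.

\begin{IEEEproof}[Proof of Theorem \ref{thm:finite}]
Put $p=r/n$.
Choose the entries $w_i$ of a template independently, giving each symbol of $I_q$ probability $p/q$ and $*$ probability $1-p$.
For $t\neq0$, each summand of $Y_t$ has mean $\mu=(1-1/q)p^2$.
Let $R$ be the number of markers, and define
\begin{align*}
D_0=R-r,\qquad D_t=Y_t-n\mu\quad(t\neq0).
\end{align*}
Every $D_t$, including $D_0$, is a sum of $n$ centered indicators, the $i$th of which depends only on $w_i$ and $w_{i+t}$.
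By Proposition \ref{prop:moment}, the largest deviation $M=\max_{t\in\Z_n}\lvert D_t\rvert$ satisfies
\begin{align}\label{eq:average}
\E(M^4)\leq\sum_{t\in\Z_n}\E(D_t^4)\leq 81n^3.
\end{align}
Thus, some template has $M\leq 3n^{3/4}$.

Erase or add $\lvert D_0\rvert$ markers arbitrarily so that there are exactly $r$.
Each altered entry occurs in two summands of $Y_t$, so afterwards, for every $t\neq 0$,
\begin{align}\label{eq:repair}
Y_t\geq n\mu-\lvert D_t\rvert-2\lvert D_0\rvert\geq\left(1-\frac1q\right)\frac{r^2}{n}-3M,
\end{align}
where $D_t$ and $M$ refer to the template before the alteration.
Since $3M\leq 9n^{3/4}$, the theorem follows.
\end{IEEEproof}

\begin{IEEEproof}[Proof of Theorem \ref{thm:main}]
The first assertion is Theorem \ref{thm:finite} with $r=\lfloor np\rfloor$, for which $r^2/n=np^2-O(1)$.
For the second, take
\begin{align*}
r=\left\lceil\sqrt{\frac{qn}{q-1}\left(n\delta+9n^{3/4}\right)}\,\right\rceil.
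\end{align*}
Then $r/n\to\sqrt{q\delta/(q-1)}<1$, so $r\leq n$ for large $n$, and Theorem \ref{thm:finite} gives $r_q(n,\lceil n\delta\rceil)\leq r$.
Theorem \ref{thm:lev} gives the matching lower bound $r_q(n,\lceil n\delta\rceil)\geq\sqrt{q\delta n(n-1)/(q-1)}$.
\end{IEEEproof}

Both theorems are now proved.
Tsunoda and Fujiwara also showed that asymptotically optimal DSSes can be generated in linear time with high probability, and the shorter proof retains this feature.
Algorithm \ref{alg:sample} carries out the sampling and the alteration with $O(n)$ arithmetic operations and uniform random draws.

\begin{algorithm}[H]
\caption{Independent sampling followed by alteration}
\label{alg:sample}
\begin{algorithmic}[1]
\REQUIRE Integers $q,n\geq2$ and $0\leq r\leq n$
\ENSURE A template of length $n$ with exactly $r$ markers
\FOR{$i$ from $0$ to $n-1$}
\STATE Draw $u$ uniformly from $I_{qn}$
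\STATE Set $w_i\leftarrow u\bmod q$ if $u<qr$, and $w_i\leftarrow *$ otherwise
\ENDFOR
\STATE Let $R$ be the number of markers
\STATE If $R>r$, replace the first $R-r$ markers with $*$
\STATE If $R<r$, replace the first $r-R$ occurrences of $*$ with $0$
\RETURN $(w_0,\dots,w_{n-1})$
\end{algorithmic}
\end{algorithm}

By \eqref{eq:average} and Markov's inequality, $M\leq n^{4/5}$ with probability at least $1-81n^{-1/5}$.
Since \eqref{eq:repair} holds for every outcome, the output has index at least $(1-1/q)r^2/n-3n^{4/5}$ with high probability.

Although Theorem \ref{thm:main} asks only for an error of $o(n)$, the argument in \cite{TF23} gives $O(n^{2/3})$ as written, and $O(\sqrt{n\log n})$ after a change of threshold.
We record that this precision is also available by counting, if the fourth power is replaced with a higher one.

\begin{proposition}\label{prop:sharp}
For all integers $q,n\geq2$ and $0\leq r\leq n$, with probability at least $1-1/n$ the output of Algorithm \ref{alg:sample} has index at least
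\begin{align*}
\left(1-\frac1q\right)\frac{r^2}{n}-40\sqrt{n\lceil\ln n\rceil}.
\end{align*}
\end{proposition}
\begin{IEEEproof}
Put $k=\lceil\ln n\rceil$.
We may assume $6k\leq n$, since otherwise the stated bound is negative.
As before, a term of $\E(D_t^{2k})$ vanishes unless each of its $2k$ indices is close to another.
For a nonzero term, the graph on $\{1,\dots,2k\}$ that joins $a$ and $b$ when $i_a$ and $i_b$ are close therefore has $j\leq k$ components.
Take a rooted spanning tree in each.
The term is determined by the set of roots (at most $4^k$ choices), the index at each root ($n$ choices), and, for each other vertex, its parent and the difference between their indices (at most $6k$ choices).
Because $n^j(6k)^{2k-j}\leq(6kn)^k$, we obtain $\E(D_t^{2k})\leq(24kn)^k$.
Summing over $t$ and applying Markov's inequality gives
\begin{align*}
\Pr\left(M>e\sqrt{24kn}\right)\leq ne^{-2k}\leq\frac1n.
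\end{align*}
The claim follows from \eqref{eq:repair} and $3e\sqrt{24}<40$.
\end{IEEEproof}

\section{Conclusion}\label{sec:conclusion}

We derived the theorem of Tsunoda and Fujiwara from a count of quadruples and the fact that a random variable is sometimes at most its mean.
Exponential tail bounds are unnecessary because only $n$ quantities have to be controlled, each to within $o(n)$.
The same calculation with squares would give only $M=O(n)$, and fourth powers are the first even powers for which it succeeds.

The proof of Theorem \ref{thm:finite} uses little about the group or the randomness.
It applies verbatim with $\Z_n$ replaced by any abelian group of order $n$.
Also, each term in Proposition \ref{prop:moment} involves at most eight entries of the template, so it is enough for the entries to be $8$-wise independent.
On the other hand, the error terms in Theorem \ref{thm:finite} and Proposition \ref{prop:sharp} do not decrease with $r$, so these bounds give no information on sparse systems, such as optimal DSSes of bounded index.

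\end{document}
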